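\documentclass[11pt, letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\Exp}[1]{{\bf E}\left[#1\right]}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Distributed Mean Estimation on a Budget: \\ Optimality by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Kone\v{c}n\'{y} and Richt\'{a}rik on
the most accurate randomized encoder for distributed mean estimation under a
communication budget. Up to an additive constant, the squared error of an
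unbiased encoder can be measured from any fixed point. Seen from a suitable
point, every dropped entry costs at least a fixed amount, and one encoder pays
exactly this amount and nothing else. Optimality thus reduces to counting
dropped entries. The proof solves no auxiliary optimization problem, and uses
neither optimality conditions nor the Cauchy--Schwarz inequality. It covers
all budgets at once, including existence and uniqueness of the optimal
probabilities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider $n$ nodes holding vectors $X_1,\dots,X_n\in\R^d$, and a server that
wants to approximate
\[ X \eqdef \frac1n\sum_{i=1}^n X_i. \]
To save bits, node $i$ reports its $j$th entry only with probability $p_{ij}$,
rescaled so that no bias arises. The main theorem of Kone\v{c}n\'{y} and
Richt\'{a}rik \cite[Theorem 6.1]{KR} concerns the best choice of these
probabilities under a budget $\sum_{i,j}p_{ij}\leq B$. It gives the
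communication cost of that choice, bounds its mean squared error from both
sides, and evaluates the error exactly when $B$ is small.

\subsection{Background and Contributions}

The underlying task is to minimize $\sum_s a_s^2/p_s$ subject to
$\sum_s p_s\leq B$ and $0<p_s\leq1$, for given $a_s>0$. The arguments we know
of are of three kinds.

The first is \emph{relaxation}. In \cite{KR}, the constraints $p_s\leq1$ are
removed, the relaxed problem is solved through its optimality condition, and
its value is estimated using $\|a\|_1\geq\|a\|_2$. The Cauchy--Schwarz
inequality can replace the optimality condition, as is common in sampling
theory (see, e.g., \cite[Appendix A.1.6]{WZW}). For larger $B$ the relaxed
solution is infeasible. Two further routine arguments, left implicit in
\cite{KR}, are then needed: that a minimizer exists, and that it spends the
whole budget. Wang et al.\ \cite{ATOMO} extend this route to a solution for
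every $B$ by fixing probabilities at $1$, one at a time.

The second uses the \emph{Karush--Kuhn--Tucker conditions}. Wangni et al.\
\cite{WWLZ} apply them with the roles of error and budget exchanged, and Barnes
et al.\ \cite{EUS} apply them to a wider class of encoders and error measures.

The third, and the closest to ours, is \emph{penalization}. In their earlier
work on threshold sampling, Duffield, Lund and Thorup \cite{DLT1} (see also
\cite[Section 3.1]{DLT2}) minimize $a_s^2/p_s+\theta^2p_s$ over the unit
interval for each $s$. They obtain $p_s=\min\{1,a_s/\theta\}$, and tune
$\theta$ to meet the budget. The same rule appears in the resampling method of
Fearnhead and Clifford \cite{FC}.

In this note we replace the optimization step by a \emph{count of the dropped
entries}. A single line, \eqref{eq:count} below, shows that an optimum exists,
identifies it, and shows that it spends the whole budget. The three claims
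about the error then follow by substitution. In particular, the lower bound,
which \cite{KR} derives from the relaxed optimum, needs only $p_s\leq B$.

Our contribution is the argument alone. The optimal probabilities and the
tuning of $\theta$ are those of threshold sampling, and the upper bound is
obtained from uniform probabilities as in \cite{KR}. Shifting the center of a
second moment is a classical device, familiar from the textbook proof of
Cantelli's inequality. We are not aware of an earlier use of it for this
theorem.

\subsection{Outline}

Section~\ref{sec:protocols} sets up the model and computes its error and cost.
Section~\ref{sec:opt} states and proves the theorem. These two sections rely on
no cited result. Section~\ref{sec:further} contains two comments that the proof
does not need.

\section{The Protocols}
\label{sec:protocols}

We use the model of \cite{KR}. Fix \emph{node centers}
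$\mu_1,\dots,\mu_n\in\R$, and let
\[
a_{ij}\eqdef|X_i(j)-\mu_i|,\qquad S\eqdef\{(i,j):a_{ij}>0\},\qquad
W\eqdef\sum_{s} a_s,\qquad R\eqdef\frac1n\sum_{s} a_s^2 .
\]
Throughout, $s=(i,j)$ ranges over $S$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Encoding, Communication and Decoding]
Let $p_{ij}\in[0,1]$, with $p_s>0$ on $S$. Independently of the other nodes,
node $i$ forms a vector $Y_i$ with entries\footnote{As in
\cite[Section 6.1]{KR}, probabilities may vanish outside $S$, and $0/0$ is read
as $0$. Thus $Y_i(j)=\mu_i=X_i(j)$ outside $S$. See also
Remark~\ref{rem:positive}.}
\begin{equation}
\label{eq:encoder}
Y_i(j)=
\begin{cases}
\mu_i+(X_i(j)-\mu_i)/p_{ij} & \text{with probability } p_{ij},\\
\mu_i & \text{otherwise.}
\end{cases}
\end{equation}
Under the \emph{sparse communication protocol}, the node spends $\bar r$ bits
on $\mu_i$, and $\lceil\log d\rceil+r$ bits on the index and value of each
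entry $Y_i(j)\neq\mu_i$. We call these entries \emph{sent} and the others
\emph{dropped}. The server outputs $Y=\frac1n\sum_iY_i$. We write $C$ for the
expected total number of bits, and $MSE\eqdef\Exp{\|Y-X\|^2}$.
\end{definition}

To remove centers and signs, define $Z\in\R^S$ by
\[ Z_s\eqdef \operatorname{sign}(X_i(j)-\mu_i)\,(Y_i(j)-\mu_i). \]
So $Z_s=a_s/p_s$ if entry $s$ is sent, which happens with probability $p_s$,
and $Z_s=0$ if it is dropped. In particular, $\Exp{Z}=a\eqdef(a_s)_{s\in S}$.

\begin{lemma}[Error and Cost]
\label{lem:basic}
For the encoder \eqref{eq:encoder},
\begin{equation}
\label{eq:basic}
n^2MSE=\Exp{\|Z-a\|^2}=\sum_s\left(\frac1{p_s}-1\right)a_s^2,
\qquad
C=n\bar r+(\lceil\log d\rceil+r)\sum_sp_s .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $Y_i-X_i$ are independent with mean zero, so
$n^2MSE=\sum_i\Exp{\|Y_i-X_i\|^2}$. Their entries are $\pm(Z_s-a_s)$ on $S$ and
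zero elsewhere, and $Z_s$ has variance $p_s(a_s/p_s)^2-a_s^2$. The expected
number of sent entries is $\sum_sp_s$.
\end{proof}

\section{Optimal Encoders}
\label{sec:opt}

Call the probabilities \emph{feasible} if $\sum_{i,j}p_{ij}\leq B$, and
\emph{optimal} if they minimize $MSE$ among feasible ones. By \eqref{eq:basic},
this is the same as minimizing $\sum_sa_s^2/p_s$, the objective used in
\cite{KR}.

\begin{theorem}[Cost and Error of the Optimal Encoder {\cite[Theorem 6.1]{KR}}]
\label{thm:main}
Let $0<B\leq|S|$. Optimal probabilities exist and are unique. They satisfy
\begin{equation}
\label{eq:cost}
C=n\bar r+(\lceil\log d\rceil+r)B
\end{equation}
and
\begin{equation}
\label{eq:bounds}
\left(\frac1B-1\right)\frac Rn\;\leq\; MSE\;\leq\;
\left(\frac{|S|}B-1\right)\frac Rn .
\end{equation}
When $B\leq W/\max_sa_s$, and so in particular when $B\leq1$, they give
\begin{equation}
\label{eq:exact}
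MSE=\frac{W^2}{n^2B}-\frac Rn .
\end{equation}
\end{theorem}

\begin{proof}
Put $t_s=\max\{a_s,\theta\}$ and $p^*_s=a_s/t_s$, with $p^*=0$ outside $S$.
Choose $\theta>0$ so that $\sum_sp_s^*=B$; this is possible because the sum
passes continuously from $|S|$ towards $0$ as $\theta$ grows from $\min_s a_s$.

Now measure $Z$ from $t$ instead of from its mean $a$. Each dropped entry of
$S$ contributes $t_s^2\geq\theta^2$ to $\|Z-t\|^2$. Hence, for all feasible
$p$,
\begin{equation}
\label{eq:count}
\boxed{\;n^2MSE+\|a-t\|^2\;=\;\Exp{\|Z-t\|^2}\;\geq\;
\theta^2\sum_s(1-p_s)\;\geq\;\theta^2(|S|-B),\;}
\end{equation}
where the equality holds because $Z-a$ has mean zero. Under $p^*$ both
inequalities are tight: a sent entry equals $t_s$ and contributes nothing,
while an entry can be dropped only if $p_s^*<1$, and then $t_s=\theta$. As $t$
does not depend on $p$, it follows that $p^*$ is optimal. Any optimal $p$ must
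then make both inequalities tight. The first forces $a_s/p_s=t_s$ and the
second forces $\sum_sp_s=B$. So $p=p^*$, and \eqref{eq:cost} holds.

The rest is substitution into \eqref{eq:basic}. The lower bound in
\eqref{eq:bounds} comes from $p_s\leq B$, and the upper bound from the feasible
choice $p_s=B/|S|$ on $S$, zero elsewhere. If $W/B\geq\max_sa_s$, we may take
$\theta=W/B$. Then $p_s^*=Ba_s/W$, which gives \eqref{eq:exact}.
\end{proof}

\begin{example}[Three Entries]
Let $a=(1,1,4)$ and $B=2$, so that $\theta=2$ and $t=(2,2,4)$. On average at
least one entry is dropped, at a price of at least $4$. Since $\|a-t\|^2=2$, we
get $n^2MSE\geq2$, with equality for $p^*=(\frac12,\frac12,1)$. Here the
relaxed problem has the infeasible solution $(\frac13,\frac13,\frac43)$, and
yields only $MSE\geq0$.
\end{example}

\begin{remark}
\label{rem:positive}
Suppose one insists on $p_{ij}>0$ outside $S$ too. If there are such pairs, the
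minimum is no longer attained. However, for $0<\epsilon<1$ the probabilities
$(1-\epsilon)p^*_{ij}+\epsilon B/(nd)$ are positive and feasible, and they tend
to $p^*$ as $\epsilon\to0$. So the infimum of $MSE$ is unchanged, and
\eqref{eq:cost}--\eqref{eq:exact} hold in the limit.
\end{remark}

\section{Further Considerations}
\label{sec:further}

\subsection{Beyond Two-valued Encoders}

The count in \eqref{eq:count} ignores the values of the sent entries. Let
$Y_1,\dots,Y_n$ be \emph{any} independent random vectors with finite variance
and $\Exp{Y_i}=X_i$, having in expectation at most $B$ entries
$Y_i(j)\neq\mu_i$ in total. Define $Z$ as before, and let $p_s$ be the
probability that $Z_s\neq0$. Then $\Exp{Z}=a$ and
$n^2MSE\geq\Exp{\|Z-a\|^2}$, so \eqref{eq:count} holds with its equality
replaced by ``$\geq$''. Hence none of these encoders beats \eqref{eq:encoder}
with $p=p^*$.

This stronger form of optimality is also known; see
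\cite[Sections III and IV]{EUS} and, for a hard limit on the support size,
\cite{WW}. Those proofs first reduce to encoders with two values per entry, and
then optimize the probabilities. The count makes both steps unnecessary.

\subsection{Relation to Penalization}

The price $\theta^2$ of a dropped entry is the penalty weight of
\cite{DLT1,DLT2}, that is, the Lagrange multiplier of the budget constraint.
Indeed, the slack of entry $s$ in the first inequality of \eqref{eq:count} is
\[
p_s\left(\frac{a_s}{p_s}-t_s\right)^2+(1-p_s)(t_s^2-\theta^2),
\]
which differs from their objective $a_s^2/p_s+\theta^2p_s$ by a constant. The
two arguments therefore certify optimality with the same number. They differ in
what must be verified. Penalization requires minimizing this function of $p_s$,
with the minimizer either inside the interval or at its endpoint. Measuring
from $t$ requires only that squares are nonnegative and that $t_s\geq\theta$.

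\begin{thebibliography}{9}

\bibitem{EUS}
L.~Barnes, S.~Cameron, T.~Chow, E.~Cohen, K.~Frankston, B.~Howard, F.~Kochman,
D.~Scheinerman, and J.~VanderKam.
Efficient unbiased sparsification. arXiv:2402.14925, 2024.

\bibitem{DLT1}
N.~Duffield, C.~Lund, and M.~Thorup.
Learn more, sample less: control of volume and variance in network measurement.
\emph{IEEE Transactions on Information Theory}, 51(5):1756--1775, 2005.

\bibitem{DLT2}
N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling estimating arbitrary subset sums. arXiv:cs/0509026, 2005.

\bibitem{FC}
P.~Fearnhead and P.~Clifford.
On-line inference for hidden Markov models via particle filters.
\emph{Journal of the Royal Statistical Society, Series B}, 65(4):887--899, 2003.

\bibitem{KR}
J.~Kone\v{c}n\'{y} and P.~Richt\'{a}rik.
Randomized distributed mean estimation: accuracy vs communication.
arXiv:1611.07555, 2016. Also in \emph{Frontiers in Applied Mathematics and
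Statistics}, 4:62, 2018. Numbering refers to the arXiv version.

\bibitem{ATOMO}
H.~Wang, S.~Sievert, Z.~Charles, S.~Liu, S.~Wright, and D.~Papailiopoulos.
ATOMO: communication-efficient learning via atomic sparsification.
arXiv:1806.04090, 2018.

\bibitem{WZW}
J.~Wang, J.~Zou, and H.~Wang.
Sampling with replacement vs Poisson sampling: a comparative study in optimal
subsampling. arXiv:2205.08588, 2022.

\bibitem{WWLZ}
J.~Wangni, J.~Wang, J.~Liu, and T.~Zhang.
Gradient sparsification for communication-efficient distributed optimization.
arXiv:1710.09854, 2017.

\bibitem{WW}
J.~Weare and R.~J. Webber.
Randomly sparsified Richardson iteration: a dimension-independent sparse linear
solver. arXiv:2309.17270, 2023.

\end{thebibliography}

\end{document}
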